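# Local Minima of Matrix Co-Factorization: Logarithmic Width Suffices, Unless There Is a Cold Start

Claude

*Autonomous unpublished manuscript*

**Abstract**—Matrix co-factorization fits a rating matrix and two similarity matrices through shared latent factors. Its non-convexity is one reason Barjasteh et al. give for removing cold-start users and items before fitting. We ask how many latent dimensions eliminate all spurious local minima of this objective, and whether a cold start changes the answer. Let $r$ be the smallest width that attains the unrestricted optimal value, and let $\kappa$ be the spectral norm of the rating matrix divided by the regularization weight. When all ratings are available, we prove that $2r(4+\lceil\log_2(1+\kappa)\rceil)$ dimensions make every second-order critical point globally optimal, with no assumption on the data. The order $r\log\kappa$ is also necessary. With just one cold-start user and one cold-start item, no such bound exists: spurious local minima occur at arbitrarily large widths, although $r\le3$ and $\kappa\le4$.

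**Index Terms**—Recommender systems, cold-start problem, collective matrix factorization, overparameterization

## 1 Introduction

A common way to bring side information into a recommender is to factorize the ratings and the similarity matrices together. Barjasteh, Forsati, Ross, Esfahanian, and Radha [3, Section 4.1] object that this lets errors propagate between the matrices, and that non-convexity aggravates the effect. Their algorithm, DecRec, therefore removes the cold-start users and items, completes what remains, and transduces the result. They do not analyze the objective that they reject.

The usual remedy for non-convexity is to use more latent dimensions than the solution needs. This leads to our question: *How many latent dimensions free co-factorization of spurious local minima, and does removing the cold-start users and items make a difference?*

Assuming that the ratings of existing users on existing items are available, we prove three results.

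1. Without a cold start, width $O(r\log(2+\kappa))$ always suffices, however many users and items there are. On the way to this threshold, the distance from any local minimum to the optimal fit shrinks exponentially with the width.
2. The logarithm is necessary. No constant factor of overparameterization suffices.
3. With one cold-start user and one cold-start item, no width depending only on $r$ and $\kappa$ suffices.

All three rest on a precise form of error propagation. A superfluous latent factor can sustain a weaker one through the unobserved part of the joint matrix, and that factor can sustain another.

*Outline.* Section 2 reviews related work and Section 3 fixes notation. Section 4 describes the critical points and a decoupled procedure. Section 5 proves the upper bound, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Research

The relevant literature falls into four groups.

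*Shared factors.* Collective matrix factorization is due to Singh and Gordon [14]. O'Connell and Lock [11] study the three-matrix arrangement considered here, and Cortes [7] applies the model to cold-start recommendation. The statistical guarantees in [1], [9] concern convex estimators.

*Landscapes under assumptions on the data.* Factorizing one fully observed matrix creates no spurious local minima [2], whereas weights or missing entries can create them [15], [17]. Positive results for completion [8], including completion with side information [19], assume incoherence and random sampling.

*Overparameterization.* Rank-deficient local minima are known to be global [6], [10], and Lemma 5.3 is a quantitative version of that argument. Generic guarantees for factorized semidefinite programs need a width near the square root of the number of constraints [5], [16], which here is of the order of the matrix dimension. Closest to our work, Zhang [18] shows that a constant multiple of the optimal rank suffices for a well-conditioned strongly convex loss. Ouyang, Pong, and Yue [12] treat nuclear norm regularization under strong convexity. Our loss is constant along an entire block of entries, so it is not strongly convex even on rank-one matrices, and these results do not apply.

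*Displacement structure.* Solutions of Lyapunov and Stein equations with a low-rank right-hand side have rapidly decaying singular values [4], [13]. We borrow this idea, and the associated Cauchy matrices. Our contribution is to show that such a relation governs the critical points of co-factorization, and to determine when the decaying sequence must terminate.

## 3 The Setting

We write $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms, $|\cdot|$ for the Euclidean norm, and $\dagger$ for the pseudoinverse.

The rating matrix is $R$. The side matrix $A$ has a row for each user, and $B$ has a column for each item. Users and items are either *warm* or *cold*, and $R_{ij}$ is known exactly when both $i$ and $j$ are warm. For $\lambda>0$, co-factorization of *width* $k$ minimizes

$$f=\tfrac12\|(R-UV^\top)_{\rm warm}\|_F^2+\tfrac12\|A-UW^\top\|_F^2+\tfrac12\|B-ZV^\top\|_F^2+\tfrac\lambda2\big(\|L\|_F^2+\|N\|_F^2\big),\tag{1}$$

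where $L=\binom UZ$ and $N=\binom VW$ have $k$ columns. When nothing is cold, this is Eq. (1) of [3], with $\lambda$ rescaled by two.

Put $X=LN^\top$. Its rows and columns have *type* 1 if they are warm users or items, type 3 if they are cold, and type 2 if they come from $Z$ or $W$. The observed set $\Omega$ consists of the positions of types $(1,1)$, $(1,2)$, $(2,1)$, $(2,3)$, and $(3,2)$. Let $\mathcal P$ set all other entries to zero, and define

$$M=\mathcal P\begin{pmatrix}R&A\\B&0\end{pmatrix},\qquad F(X)=\tfrac12\|M-\mathcal PX\|_F^2+\lambda\|X\|_*.$$

Then $f(L,N)\ge F(LN^\top)$, with equality if $L^\top L=N^\top N$. The *optimal rank* is the least rank of a minimizer of $F$. Once $k$ reaches it, $\min f=\min F$.

A local minimum is *spurious* if it is not global. A point is *second-order critical* if the gradient vanishes and the Hessian is positive semidefinite.

In all derivations we rescale so that $\lambda=1$. A matrix $X^*$ then minimizes $F$ if and only if $S^*=M-\mathcal PX^*$ satisfies

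$$\|S^*\|_2\le1,\qquad\langle S^*,X^*\rangle=\|X^*\|_*.\tag{2}$$

Let $\mathcal K=\{S:\mathcal PS=S,\ \|S\|_2\le1\}$. For $S\in\mathcal K$, (2) gives $\langle M-S^*,S-S^*\rangle=\langle X^*,S-S^*\rangle\le0$. We use two consequences of (2):

- **(F1)** $S^*$ is the projection of $M$ onto $\mathcal K$. It is therefore unique and 1-Lipschitz in $M$ for the Frobenius norm.
- **(F2)** The rank of every minimizer is at most the number of singular values of $S^*$ equal to 1.

## 4 Co-Factorization with Spare Latent Dimensions

### 4.1 Critical Points

With the residual $S=M-\mathcal PX$, the critical points of $f$ are the solutions of

$$SN=L,\qquad S^\top L=N.\tag{3}$$

The Hessian in direction $(\dot L,\dot N)$, with $\dot X=\dot LN^\top+L\dot N^\top$, is

$$\|\mathcal P\dot X\|_F^2+\|\dot L\|_F^2+\|\dot N\|_F^2-2\langle S,\dot L\dot N^\top\rangle.\tag{4}$$

Equation (3) implies $L^\top L=N^\top N$ and $\langle S,X\rangle=\|X\|_*$. The function $f$ is invariant under $(L,N)\mapsto(LO,NO)$ for orthogonal $O$. We may thus assume $L^\top L=\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_k)$, where the $\sigma_j$ are singular values of $X$. If $\sigma_k>0$, write

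$$\hat L=L\Sigma^{-1/2}=\binom{\hat U}{\hat Z},\qquad \hat N=N\Sigma^{-1/2}=\binom{\hat V}{\hat W}.$$

When nothing is cold, (3) gives $Z=S_{21}V$ and $W=S_{12}^\top U$, where subscripts denote types. Hence

$$X_{22}=S_{21}X_{11}^\top S_{12}.\tag{5}$$

The same identity holds for $(X^*,S^*)$, so $X^*$ is unique in this case.

### 4.2 A Decoupled Procedure

Applying the two-stage idea of [3] to (1) gives the following procedure.

**Algorithm 1. Decoupled Co-Factorization**

1. Remove the cold users and items, including their rows $A_c$ of $A$ and columns $B_c$ of $B$. Set $k=1$.
2. Find a second-order critical point of (1). If $\|S\|_2>\lambda$, double $k$ and repeat this step.
3. Set $U_c=A_cW(W^\top W+\lambda I)^{-1}$ and $V_c=B_c^\top Z(Z^\top Z+\lambda I)^{-1}$.
4. Output $\binom U{U_c}\binom V{V_c}^\top$.

By (2), Step 2 ends at $X^*$. This matrix determines all inner products between rows of $L$ and $N$, so the output does not depend on which critical points were found. The next section bounds the width at which Step 2 stops.

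## 5 Analysis of Local Minima

**Theorem 5.1.** *Suppose that no user or item is cold. Let $R,A,B$ be arbitrary, let $r\ge1$ be an integer bounding the optimal rank, and put $\kappa=\|R\|_2/\lambda$. If $k\ge4r$, every second-order critical point of (1) satisfies*

$$\|\mathcal P(X-X^*)\|_F\le2^{\,3-\lfloor k/(2r)\rfloor}\|X^*\|_F.$$

*If $k\ge2r\,(4+\lceil\log_2(1+\kappa)\rceil)$, every second-order critical point is a global minimum.*

**Remark 5.2.** The similarity matrices affect the threshold only through $r$. The dimensions of the problem do not enter.

We first relate the residual to the weakest latent factor.

**Lemma 5.3.** *At a second-order critical point, $\|S\|_2\le1+\sigma_k$.*

*Proof.* Suppose $\|S\|_2>1$, with top singular vectors $u,v$. By (3), $L^\top u=N^\top v=0$. Take a unit vector $q$ with $|Lq|^2=\sigma_k$. In direction $(uq^\top,vq^\top)$, expression (4) is at most $2\sigma_k+2-2\|S\|_2$. ∎

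If $\sigma_k=0$, the theorem follows from (2). Assume from now on that $\sigma_k>0$. The next lemma shows that propagated errors are damped.

**Lemma 5.4.** *If $k>2r$, then $\|S\|_2\le3/2$, and $\sigma_{j+2r}\le\sigma_j/2$ whenever $j+2r\le k$.*

*Proof.* Equation (3) can be rewritten as

$$U=[R\ \ A]\,N(I+N^\top N)^{-1},\qquad Z=B\,V(I+V^\top V)^{-1}.$$

Since $M=S^*+\mathcal PX^*$, each of $[R\ \ A]$ and $B$ is a contraction plus a matrix of rank at most $r$. The factors multiplying them have norm at most $1/2$. Thus $L$ is within $1/\sqrt2$ in spectral norm of a matrix of rank at most $2r$. Hence $\sigma_{2r+1}\le1/2$, and Lemma 5.3 gives $\|S\|_2\le3/2$.

Let $P=\hat Z^\top\hat Z$ and $Q=\hat W^\top\hat W$. From $\hat Z=S_{21}\hat V$ and $\hat W=S_{12}^\top\hat U$ we obtain

$$P\preceq\tfrac94(I-Q),\qquad Q\preceq\tfrac94(I-P).$$

Adding these shows that $H=(P+Q)/2$ has $\|H\|_2\le9/13$.

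Multiplying $S+\mathcal PX=S^*+\mathcal PX^*$ by $\hat L^\top$ and $\hat N$ yields

$$I+\Sigma-P\Sigma Q=\hat L^\top S^*\hat N+\hat L^\top(\mathcal PX^*)\hat N.$$

The last matrix has rank at most $2r$. For $y$ in its kernel,

$$y^\top\Sigma y\le(Py)^\top\Sigma(Qy)\le(Hy)^\top\Sigma(Hy).$$

The Courant–Fischer theorem now gives $\sigma_{j+2r}\le\|H\|_2^2\sigma_j\le\sigma_j/2$. ∎

*Proof of Theorem 5.1.* Put $\theta=\|\mathcal P(X-X^*)\|_F=\|S-S^*\|_F$ and $t=\lfloor k/(2r)\rfloor-2$. We bound $\sigma_k$ in terms of $\theta$, and then $\theta$ in terms of $\sigma_k$.

Let $\Pi$ project onto $\{y:X^*\hat Ny=0,\ X^{*\top}\hat Ly=0\}$, a subspace of codimension at most $2r$. Then

$$(X-X^*)\hat N\Pi=\hat L\Sigma\Pi,\qquad (X-X^*)^\top\hat L\Pi=\hat N\Sigma\Pi.$$

Rows and columns of type 1 are fully observed, so $\|\hat U\Sigma\Pi\|_F\le\theta$ and $\|\hat V\Sigma\Pi\|_F\le\theta$. Consequently,

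$$2r\sigma_{4r}^2\le\sum_{j>2r}\sigma_j^2\le\|\Sigma\Pi\|_F^2=\|\hat U\Sigma\Pi\|_F^2+\|S_{21}\hat V\Sigma\Pi\|_F^2\le\tfrac{13}4\theta^2.$$

By Lemma 5.4,

$$\sqrt r\,\sigma_k\le\sqrt{13/8}\;2^{-t}\theta.\tag{6}$$

Next, $S-S^*=\mathcal P(X^*-X)$ and $\langle S^*,X\rangle\le\|X\|_*=\langle S,X\rangle$. Therefore

$$\theta^2=\langle S-S^*,X^*-X\rangle\le\langle S,X^*\rangle-\|X^*\|_*.$$

Write $G_\perp=(I-\hat L\hat L^\top)G(I-\hat N\hat N^\top)$ for any matrix $G$. By (3), $S=\hat L\hat N^\top+S_\perp$. By Lemma 5.3, $\hat L\hat N^\top+S_\perp/(1+\sigma_k)$ is a contraction. Since $X_\perp=0$, it follows that

$$\theta^2\le\sigma_k\|X^*_\perp\|_*\le\sqrt r\,\sigma_k\min\{\|X^*\|_F,\ \|X-X^*\|_F\}.\tag{7}$$

Equations (6) and (7) prove the first claim.

For the second claim, (5) gives

$$X_{22}-X^*_{22}=S_{21}(X_{11}-X_{11}^*)^\top S_{12}+(S_{21}-S^*_{21})X_{11}^{*\top}S_{12}+S^*_{21}X_{11}^{*\top}(S_{12}-S^*_{12}).$$

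Here $\|X_{11}^*\|_2=\|R-S_{11}^*\|_2\le1+\kappa$. By Cauchy–Schwarz,

$$\|X-X^*\|_F^2\le\big(1+\tfrac{81}{16}+\tfrac94+1\big)(1+\kappa)^2\theta^2=\tfrac{149}{16}(1+\kappa)^2\theta^2.$$

Together with (6) and (7), this yields $\theta^2\le3.9\,(1+\kappa)2^{-t}\theta^2$. The assumed width makes $2^t\ge4(1+\kappa)$, so $\theta=0$. Then $S=S^*$, and $X$ satisfies (2). ∎

## 6 Instances with Spurious Local Minima

In both theorems below, $A$ and $B$ are square and positive semidefinite.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. For all integers $t\ge1$ and $k\ge4t$, some instance without cold users or items has optimal rank at most $3t$, satisfies $\|R\|_2,\|A\|_2,\|B\|_2\le C^{k/t}\lambda$, and has a spurious local minimum at width $k$.*

Taking $t=\lfloor r/3\rfloor$ shows that the threshold in Theorem 5.1 is optimal up to a constant factor for all $r\ge3$ and $\kappa\ge C^4$.

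**Theorem 6.2.** *For every $k\ge4$, some instance with exactly one cold user and one cold item has optimal rank at most 3, satisfies $\|R\|_2,\|A\|_2,\|B\|_2\le4\lambda$, and has a spurious local minimum at width $k$.*

In each proof we choose a symmetric residual $S$ and factors satisfying (3), and define the data by $M=S+\mathcal PX$. We then verify two properties.

- The Hessian (4) is nonnegative and vanishes only on directions $(LK,NK)$ with $K$ skew. Every nearby point can be rotated into the slice orthogonal to these directions, so the point is a local minimum.
- Fewer than $k=\operatorname{rank}X$ singular values of $S^*$ equal 1. By (F2), the local minimum is spurious.

To make $A$ and $B$ square and positive semidefinite, pad them with zero columns and rows, respectively, and absorb their orthogonal polar factors into $W$ and $Z$. This preserves the norms, the local minimum, and the optimal rank.

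We abbreviate $y\circ z=yz^\top+zy^\top$.

### 6.1 The Common Core

Fix $d\ge3$. A *core vector* is $v=(\xi,\nu,\zeta)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$, where $\xi,\nu$ have type 1 and $\zeta$ has type 2. Let $e=(0,1,0)$, and let $T$ be the positive diagonal matrix with $T_{ii}^2=\frac18+\frac i{8d}$. For a parameter $\psi\in\mathbb R^d$ with $|\psi|\le1/10$, define $\rho$ and symmetric matrices $\Gamma,S_0$ by

$$\rho(v)=T\xi+\nu\psi-\zeta,\qquad v^\top\Gamma v=|\rho(v)|^2+\nu^2/2,\qquad S_0=I-\Gamma.$$

Explicitly,

$$\Gamma v=\big(T\rho(v),\ \psi^\top\rho(v)+\nu/2,\ -\rho(v)\big).\tag{8}$$

The $(2,2)$ block of $S_0$ vanishes, and its $(1,1)$ block is at least $0.24I$. Its fixed space $\mathcal T=\{\rho=0,\ \nu=0\}$ is the range of $Y\xi=(\xi,0,T\xi)$. Its other eigenvalues lie in $[-0.6,0.6]$, because the nonzero eigenvalues of $\Gamma$ are those of

$$\begin{pmatrix}I+T^2+\psi\psi^\top&\psi/\sqrt2\\ \psi^\top/\sqrt2&1/2\end{pmatrix}.$$

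Let $\xi_0$ be the positive multiple of the all-ones vector for which $x=Y\xi_0$ has unit length. Let $\Theta$ project onto $\xi_0^\perp$, and put $\gamma=T^2\xi_0$. The following matrix $J$ supplies the superfluous factors.

**Lemma 6.3.** *For an absolute constant $C_0$, there are $\eta\ge C_0^{-d}$ and $J\succeq\eta I$ with $\operatorname{tr}J\le1$ such that*

$$J+T^2J+JT^2=\gamma\gamma^\top-\eta\Theta.$$

*Proof.* Put $h_i=\frac12+T_{ii}^2$. The Cauchy matrix $(1/(h_i+h_j))$ is positive definite, and the diagonal entries of its inverse are

$$2h_i\prod_{j\ne i}\Big(\frac{h_i+h_j}{h_i-h_j}\Big)^2\le\frac32\Big(\frac{(12d)^{d-1}}{(i-1)!\,(d-i)!}\Big)^2=2^{O(d)}.$$

Since $\gamma_i^2\ge1/(80d)$, the matrix $J_0=(\gamma_i\gamma_j/(h_i+h_j))$ has least eigenvalue $2\eta\ge2^{-O(d)}$. Its trace is at most 1. With $H=\operatorname{diag}(h_i)$, take

$$J=J_0-\eta\int_0^\infty\exp(-sH)\,\Theta\exp(-sH)\,ds.$$

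This solves the equation, and the integral lies between $0$ and $I$. ∎

Take further parameters $\tau,\mu\in\mathbb R$ and $\ell\in\mathbb R^d$ with $\ell^\top\xi_0=1$. Identify $\ell$ with $(\ell,0,0)$, and set

$$p=\big(\tfrac12T^2\xi_0,\ \tau,\ -\tfrac12T\xi_0\big),\qquad E=\mathcal P(YJY^\top-p\circ x)-\mu\,\ell\circ e,\qquad u=\Gamma p-Ex.\tag{9}$$

Both $p$ and $e$ are orthogonal to $\mathcal T$. Direct multiplication gives

$$Y^\top\mathcal P(YJY^\top)Y=J+T^2J+JT^2,\qquad Y^\top\mathcal P(p\circ x)Y=\gamma\gamma^\top.$$

Hence $Y^\top EY=-\eta\Theta$. The form $-E$ on $\mathcal T$ is thus positive semidefinite, with kernel $\mathbb Rx$ and all other eigenvalues at least $4\eta/5$. In particular, $u\perp\mathcal T$, so $u=(-Tu_2,u_e,u_2)$ for some $u_2,u_e$. With $\varphi=\tau\psi$, (8) gives

$$u_2=c_1-\varphi,\qquad\rho(p)=\varphi+c_2,\qquad u_e=\mu+\tfrac32\tau+\psi^\top\rho(p).\tag{10}$$

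The vectors $c_1,c_2$ have absolutely bounded norm and do not depend on $\psi,\tau,\mu,\ell$.

The next lemma turns first-order identities into exact optimality certificates.

**Lemma 6.4.** *Let $S_b\in\mathcal K$ be symmetric, with fixed space $\mathcal V$ and all other eigenvalues at most $0.6$. Suppose that restriction to $\mathcal V$ maps the symmetric matrices supported on $\Omega$ onto all symmetric forms on $\mathcal V$. Let $E'$ be such a matrix, with $Q=-E'|_{\mathcal V}\succeq0$. For small $\varepsilon>0$ there is a symmetric matrix*

$$S'=S_b+\varepsilon E'+O(\varepsilon^2)\preceq I$$

*supported on $\Omega$, with the following properties.*

1. *For each $y\in\ker Q$, it fixes a vector $y'=y+\varepsilon(I-S_b)^\dagger E'y+O(\varepsilon^2)$.*
2. *All but $\dim\ker Q$ of its eigenvalues are at most $1-\varepsilon q_0$, where $q_0$ is the least nonzero eigenvalue of $Q$.*

*In spectral norm, the constants depend only on $\|E'\|_2$ and the norm of a right inverse of the restriction map.*

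*Proof.* For $S$ near $S_b$, let $\Pi(S)$ be the spectral projector for eigenvalues above $0.8$. Let $\Phi(S)$ be the form $\Pi(S)(I-S)$ restricted to $\mathcal V$. The contour integral for $\Pi$ shows that $\Pi$ and $\Phi$ have uniformly bounded second derivatives.

We have $\Phi(S_b)=0$, and the derivative of $\Phi$ at $S_b$ is minus the restriction map. Thus $\Phi(S_b+\varepsilon E')=\varepsilon Q+O(\varepsilon^2)$. The inverse function theorem, applied on the range of the right inverse, gives a correction of size $O(\varepsilon^2)$ with $\Phi(S')=\varepsilon Q$.

The map $y\mapsto y'=\Pi(S')y$ is a contraction and a bijection from $\mathcal V$ onto the range of $\Pi(S')$. It has the stated expansion and satisfies $y'^\top(I-S')y'=\varepsilon Q(y)$. All claims follow. ∎

Finally, we add two coordinates with unit vectors $a$ and $b$. The coordinate $a$ has type 2. The coordinate $b$ is warm in the first construction and cold in the second. Put

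$$g_\pm=(a\pm b)/\sqrt2,\qquad S_1=S_0\oplus(a\circ b),\qquad\tilde Y=Y+g_+\ell^\top.$$

Then $S_1g_\pm=\pm g_\pm$.

### 6.2 Without a Cold Start: Proof of Theorem 6.1

First take $t=1$ and $k=d+1$, and give $b$ type 1. All implicit constants in this subsection are absolute.

Choose $\ell=\xi_0/|\xi_0|^2$ and $\varphi=c_1$. Take $\tau$ to be a constant large enough that $|\psi|\le1/10$, and choose $\mu=O(1)$ so that $u_e=0$. By (10), $u=0$, that is, $\Gamma p=Ex$. Let $\varepsilon\le c\eta/\sqrt d$ for a small constant $c$, let $h=\varepsilon^{-16}$, and define

$$S=S_1+\varepsilon\mu\,(g_+-\ell)\circ e,\qquad X=\tilde Y(\xi_0\xi_0^\top+\varepsilon J)\tilde Y^\top-h\,g_-g_-^\top.$$

The matrix $S$ is supported on $\Omega$, and $S\tilde Y=\tilde Y$ and $Sg_-=-g_-$. Hence the balanced factorization of $X$ satisfies (3), with $\sigma_k\ge\varepsilon\eta$. The perturbation of $S_1$ vanishes as a form on the fixed space of $S_1$, so $\|S\|_2\le1+O(\varepsilon^2)$.

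*Local minimality.* Every vector in the range of $X$ has its type-2 part bounded by a constant times its type-1 part. Thus $U,V$ have full column rank, and $G_L=ZU^\dagger$ and $G_N=WV^\dagger$ have norm $O(1)$. The identity

$$[-G_L\ \ I]\,\dot X\,[-G_N\ \ I]^\top=0$$

expresses $\dot X_{22}$ through observed blocks. Therefore $\|\mathcal P\dot X\|_F^2\ge c'\|\dot X\|_F^2$ for a constant $c'>0$.

Decompose $\dot L=\hat L\alpha+\dot L_\perp$ and $\dot N=\hat N\beta+\dot N_\perp$ orthogonally. Expression (4) is at least

$$c'\|\alpha\Sigma^{1/2}+\Sigma^{1/2}\beta^\top\|_F^2+\|\alpha-\beta\|_F^2+\big(c'\varepsilon\eta-O(\varepsilon^2)\big)\big(\|\dot L_\perp\|_F^2+\|\dot N_\perp\|_F^2\big).$$

This is nonnegative, and it vanishes only if $\dot L_\perp=\dot N_\perp=0$ and $\alpha=\beta=\Sigma^{1/2}K$ with $K$ skew.

*The optimal rank.* By (9), the core block of $M$ is

$$M_{\rm core}=S_0+\varepsilon E+\mathcal P\big((x+\varepsilon p)(x+\varepsilon p)^\top\big)+O(\varepsilon^2).$$

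Apply Lemma 6.4 to $S_0$ and $E$. The $(\xi,\xi)$ entries provide a right inverse of bounded norm. Since $\Gamma^\dagger Ex=p$, we obtain a contraction $S'$ fixing $x'=x+\varepsilon p+O(\varepsilon^2)$.

By (2), $S'$ is the optimal residual for the data $S'+\mathcal P(x'x'^\top)$. By (F1), the optimal residual $S^*_{\rm core}$ for $M_{\rm core}$ therefore has second singular value at most

$$1-\tfrac45\varepsilon\eta+O(\sqrt d\,\varepsilon^2).\tag{11}$$

It remains to compare $S^*$ with $S_\infty=S^*_{\rm core}\oplus(a\circ b)$. Put $M_0=M+h\mathcal P(g_-g_-^\top)$. Let $\mathcal F$ be the convex set of members of $\mathcal K$ that are the direct sum of a core block and $a\circ b$. Then $S_\infty$ is the projection of $M_0$ onto $\mathcal F$, at distance $D_0\le\|S_1-M_0\|_F=O(1)$.

By (F1), $S^*$ is symmetric and minimizes

$$\tfrac12\|G-M_0\|_F^2+h(1+g_-^\top Gg_-)\quad\text{over }G\in\mathcal K.$$

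Since $S^*_{aa}=0$ and $I+S^*\succeq0$, we have $S^*_{bb}\ge(S^*_{ab})^2-1$. Hence $1+g_-^\top S^*g_-\ge\frac12(1-S^*_{ab})^2$. Comparison with $S_\infty$ gives

$$\|S^*-M_0\|_F\le D_0,\qquad1-S^*_{ab}=O(h^{-1/2}).$$

Rows of $S^*$ have norm at most 1, so the rest of rows $a,b$ has norm $O(h^{-1/4})$. Thus $S^*$ is within $O(h^{-1/4})$ of some $G\in\mathcal F$. The projection inequality yields

$$\|G-S_\infty\|_F^2\le\|G-M_0\|_F^2-D_0^2=O(h^{-1/4}).$$

Therefore $\|S^*-S_\infty\|_F=O(\varepsilon^2)$. By (11), at most three singular values of $S^*$ equal 1.

*General $t$.* Take a direct sum of $t$ such instances, with nearly equal widths summing to $k$ and a common $\varepsilon=2^{-\Theta(k/t)}$. The bounds on $G_L$, $G_N$, $\sigma_k$, and $\|S\|_2$ persist, so the Hessian argument applies unchanged. By (2), the optimal residual is the direct sum of the optimal residuals, so the optimal rank is at most $3t$. All data have norm $O(h)=2^{O(k/t)}$. ∎

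### 6.3 With a Cold Start: Proof of Theorem 6.2

Take $k=d+1$ and give $b$ type 3. Constants may now depend on $d$ and on the parameters, all of which are fixed before $\varepsilon\to0$. The matrix $g_+g_+^\top+g_-g_-^\top=aa^\top+bb^\top$ is now unobserved. This removes the need for a large $h$.

Let $D$ change the sign of the type-2 coordinates. For a core vector $v$, let $v_1,v_2$ be its parts of types 1 and 2, and put $G(v)=\sqrt2(v_1\circ a+v_2\circ b)$. Then

$$G(v)g_+=v,\qquad\mathcal P(v\circ g_+)=\tfrac12G(v),\qquad\mathcal P(v\circ g_-)=\tfrac12G(Dv).\tag{12}$$

Every symmetric $S$ supported on $\Omega$ also satisfies

$$D(I+S)D=I-S+2S_{11},\tag{13}$$

where $S_{11}$ is padded with zeros.

*Choice of parameters.* Put $q=(I+S_0)^{-1}e$. We choose $\psi,\tau,\mu,\ell$, and a scalar $\beta_2$ so that

$$2(u-\mu e)+p+\Gamma^\dagger u+\tfrac12(x^\top Du)Dx-\mu Dq=YJ\ell-\beta_2x.\tag{14}$$

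The left side does not depend on $\ell$. Since $J\succ0$, the right side ranges over all of $\mathcal T$ under the constraint $\ell^\top\xi_0=1$. It suffices to make $\rho$ and the $\nu$-coordinate of the left side vanish.

By (13), $(\Gamma+2(S_0)_{11})Dq=e$. Equation (8) then gives $\rho(Dq)=0$ and $\rho(\Gamma^\dagger u)=-u_2$. With $x_2=T\xi_0$, we also have $\rho(Dx)=2x_2$ and $x^\top Du=-2x_2^\top u_2$. Using (10), the first condition becomes

$$(2T^2+3I+2x_2x_2^\top)(\varphi-c_1)+4\varphi+c_2+2\tau^{-2}\big(\varphi^\top(\varphi+c_2)\big)\varphi=0.$$

At $\tau^{-2}=0$ this is an invertible linear system. The implicit function theorem gives a solution $\varphi$ that stays bounded as $\tau\to\infty$. Fix $\tau$ large enough that $|\psi|\le1/10$.

The second condition is affine in $\mu$, with coefficient

$$e^\top\Gamma^\dagger e-e^\top(\Gamma+2(S_0)_{11})^{-1}e.$$

The first term equals 2, because $\Gamma(0,2,2\psi)=e$. The second is at most $1/0.98$, because $\Gamma+2(S_0)_{11}\succeq0.98\,ee^\top$. The coefficient is nonzero, so (14) can be satisfied.

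*The critical point.* For $s$ near 1, define a symmetric $S$ by letting the quadratic form of $I-S$ at $v+v_aa+v_bb$ be

$$|\rho(v)|^2+\tfrac12\nu^2+(v_b-sv_a)^2+\tfrac12(1-s^2)\omega^2-2\varepsilon\mu\nu\omega,\qquad\omega=\sqrt2v_a-\ell^\top\xi.$$

This $S$ is supported on $\Omega$ and fixes the range of $\tilde Y_s=Y+(a+sb)\ell^\top/\sqrt2$. At $(\varepsilon,s)=(0,1)$ it equals $S_1$. Its least eigenvalue there is simple, with partial derivatives $0$ in $\varepsilon$ and $-1$ in $s$. We can thus choose $s=1+O(\varepsilon^2)$ to keep this eigenvalue at $-1$. Its unit eigenvector is $\tilde g=g_--\varepsilon\mu q+O(\varepsilon^2)$.

The balanced factorization of

$$X=\tilde Y_s(\xi_0\xi_0^\top+\varepsilon J)\tilde Y_s^\top-\tilde g\tilde g^\top$$

satisfies (3), with $\sigma_k\ge\varepsilon\eta$. Writing $z=x+g_+$, we have

$$\begin{aligned}S&=S_1+\varepsilon\mu\,(G(e)-\ell\circ e)+O(\varepsilon^2),\\X&=zz^\top-g_-g_-^\top+\varepsilon(\tilde YJ\tilde Y^\top+\mu\,q\circ g_-)+O(\varepsilon^2).\end{aligned}\tag{15}$$

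The matrices $R,A,B$ are submatrices of $S+X$, whose norm tends to 3.

*The optimal rank.* Apply Lemma 6.4 to $S_1$ and $E'=E+G(u)$. The fixed space is $\mathcal V=\mathcal T\oplus\mathbb Rg_+$, and the entries $(\xi,\xi)$, $(\xi,a)$, and $(a,b)$ realize every symmetric form on it. Since $u\perp\mathcal T$, the form $-E'|_{\mathcal V}$ is positive semidefinite with kernel $\operatorname{span}(z,g_+)$.

We have $E'g_+=u$ and $E'z=\Gamma p+(x^\top Du)g_-$. The lemma therefore gives $S'\preceq I$ fixing

$$g'=g_++\varepsilon\Gamma^\dagger u+O(\varepsilon^2),\qquad z'=z+\varepsilon\big(p+\tfrac12(x^\top Du)g_-\big)+O(\varepsilon^2).$$

For small $\varepsilon$ we have $S'_{11}\succeq0$, so (13) also gives $S'\succeq-I$. The matrix

$$X'=z'z'^\top+(1+\varepsilon\,\ell^\top J\ell)\,g'g'^\top+\varepsilon\beta_2\,g'\circ(z'-g')$$

is positive semidefinite, and its range is fixed by $S'$. By (2), $S'$ is the optimal residual for $M'=S'+\mathcal PX'$.

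We claim that $M'=M+O(\varepsilon^2)$. At order zero, $X'-X=g_+g_+^\top+g_-g_-^\top$ is unobserved. At order $\varepsilon$, compare with (15):

- The core blocks agree by the definition of $E$ in (9).
- The $(a,b)$ entries both equal $\ell^\top J\ell/2$.
- By (12), agreement of the entries joining the core to $a,b$ is exactly (14).

By (F1), $S^*=S'+O(\varepsilon^2)$. All but three singular values of $S'$ are at most $1-\frac45\varepsilon\eta$. Hence at most three singular values of $S^*$ equal 1.

*Local minimality.* On the orthogonal complement of the range of $X$, the matrix $S$ has one eigenvalue $1+O(\varepsilon^2)$, with unit eigenvector $w$. Its other eigenvalues there lie in $[-0.7,0.7]$. Decompose orthogonally

$$\dot L=\hat L\alpha+wy_1^\top+L_0,\qquad\dot N=\hat N\beta+wy_2^\top+N_0,$$

and put $\Delta^2=\|\alpha-\beta\|_F^2+|y_1-y_2|^2+\|L_0\|_F^2+\|N_0\|_F^2$. The last three terms of (4) sum to at least $0.3\Delta^2-O(\varepsilon^2)(|y_1|^2+\Delta^2)$. Moreover, $\dot X=X_0+O(\Delta)$, where

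$$X_0=[\hat L\ \ w]\begin{pmatrix}\alpha\Sigma^{1/2}+\Sigma^{1/2}\alpha^\top&\Sigma^{1/2}y_1\\y_1^\top\Sigma^{1/2}&0\end{pmatrix}[\hat N\ \ w]^\top.$$

As $\varepsilon\to0$, the space of these matrices converges to the space of matrices

$$H+\vartheta g_-g_-^\top+(yg_-^\top-g_-y^\top),$$

where $y\in\mathcal V$, $\vartheta\in\mathbb R$, and $H$ is symmetric on $\mathcal V$ with $w_0^\top Hw_0=0$. Here $w_0$ spans the orthogonal complement of the range of $\tilde Y$ in $\mathcal V$. Since $g_+$ is outside that range, $w_0^\top g_+\ne0$.

The map $\mathcal P$ is injective on the limiting space. Indeed, suppose one of its members vanishes on $\Omega$. Then so do its skew and symmetric parts. In the skew part, the entries $(\xi,a)$ and $(a,b)$ force $y=0$. In the symmetric part, the entries $(\xi,\xi)$ and $(\xi,a)$ force $H$ to be a multiple of $g_+g_+^\top$, and $w_0^\top Hw_0=0$ gives $H=0$. The entry $(a,b)$ then gives $\vartheta=0$.

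Thus $\|\mathcal PX_0\|_F\ge c\|X_0\|_F$ for small $\varepsilon$, with $c>0$ independent of $\varepsilon$. For some $c'>0$, expression (4) is consequently at least

$$c'\big(\Delta^2+\|\alpha\Sigma^{1/2}+\Sigma^{1/2}\alpha^\top\|_F^2+\varepsilon\eta|y_1|^2\big)-O(\varepsilon^2)(|y_1|^2+\Delta^2).$$

For small $\varepsilon$, this is nonnegative and vanishes only on rotations. ∎

**Remark 6.5.** In both constructions, the Hessian is nondegenerate modulo rotations and the singular value inequalities are strict. The spurious minima and the rank bounds therefore survive small perturbations of the data. We do not claim that the excess objective value is large. Without a cold start, Theorem 5.1 forces wide local minima to be close to the optimal fit.

## 7 Conclusions

We have determined, up to a constant factor, the width that removes all spurious local minima from the co-factorization objective discussed in [3]. It is $\Theta(r\log\kappa)$ without a cold start, and it is unbounded in terms of $r$ and $\kappa$ once one cold user and one cold item are fitted jointly with the rest. This gives a precise sense in which decoupling improves the optimization problem.

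Our results concern optimization rather than prediction error, and they assume a complete warm block of ratings. Sparse warm blocks, and cold users without cold items, remain open.

## References

[1] M. Z. Alaya and O. Klopp, "Collective matrix completion," arXiv:1807.09010, 2018.

[2] P. Baldi and K. Hornik, "Neural networks and principal component analysis: Learning from examples without local minima," *Neural Netw.*, vol. 2, no. 1, 1989.

[3] I. Barjasteh, R. Forsati, D. Ross, A.-H. Esfahanian, and H. Radha, "Cold-start recommendation with provable guarantees: A decoupled approach," *IEEE Trans. Knowl. Data Eng.*, vol. 28, no. 6, 2016.

[4] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, no. 4, 2017.

[5] N. Boumal, V. Voroninski, and A. S. Bandeira, "Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs," *Commun. Pure Appl. Math.*, vol. 73, no. 3, 2020.

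[6] S. Burer and R. D. C. Monteiro, "Local minima and convergence in low-rank semidefinite programming," *Math. Program.*, vol. 103, no. 3, 2005.

[7] D. Cortes, "Cold-start recommendations in collective matrix factorization," arXiv:1809.00366, 2018.

[8] R. Ge, J. D. Lee, and T. Ma, "Matrix completion has no spurious local minimum," in *Proc. Adv. Neural Inform. Process. Syst.*, 2016.

[9] S. Gunasekar, M. Yamada, D. Yin, and Y. Chang, "Consistent collective matrix completion under joint low rank structure," arXiv:1412.2113, 2014.

[10] B. D. Haeffele and R. Vidal, "Structured low-rank matrix factorization: Global optimality, algorithms, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 42, no. 6, 2020.

[11] M. J. O'Connell and E. F. Lock, "Linked matrix factorization," arXiv:1710.02931, 2017.

[12] W. Ouyang, T. K. Pong, and M.-C. Yue, "Burer–Monteiro factorizability of nuclear norm regularized optimization," preprint, 2025.

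[13] T. Penzl, "Eigenvalue decay bounds for solutions of Lyapunov equations: The symmetric case," *Syst. Control Lett.*, vol. 40, no. 2, 2000.

[14] A. P. Singh and G. J. Gordon, "Relational learning via collective matrix factorization," in *Proc. ACM SIGKDD*, 2008.

[15] N. Srebro and T. Jaakkola, "Weighted low-rank approximations," in *Proc. Int. Conf. Mach. Learning*, 2003.

[16] I. Waldspurger and A. Waters, "Rank optimality for the Burer–Monteiro factorization," *SIAM J. Optim.*, vol. 30, no. 3, 2020.

[17] B. Yalçın, H. Zhang, J. Lavaei, and S. Sojoudi, "Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods," in *Proc. AISTATS*, 2022.

[18] R. Y. Zhang, "Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization," arXiv:2207.01789, 2022.

[19] P. Zilber and B. Nadler, "Inductive matrix completion: No bad local minima and a fast algorithm," ar
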